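# Hidden Drift: Sharp Communication Bounds for Local MixVR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction lets distributed workers take many local steps between synchronizations. Local MixVR (Dahan et al., 2026) uses it to attain the optimal statistical rate with $O(M)$ communication rounds on $M$ workers, however large the dataset. Its analysis treats each worker's zero-mean error as adversarial, which suggests that far fewer rounds may suffice. We show that they do not. For every stepsize and every sufficiently large sample budget, we construct a smooth convex problem with additive noise on which the error is at least a constant multiple of the published rate. The sample-independent round complexity of Local MixVR is therefore $\Theta(M)$. The cause is a drift that grows inside a round and subsides before the workers communicate. One additional damping term suppresses it and lowers the number of rounds to $O(\sqrt M)$ under the same assumptions.

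## 1 Introduction

Distributed training is often limited by the cost of synchronization. Suppose that $M$ workers each process $K$ samples in each of $R$ rounds, for a total of $N=MKR$ samples. A basic measure of a method is the number of rounds $R_{\min}$ that it needs to reach the statistical rate $1/\sqrt N$. For Minibatch Accelerated SGD (ASGD), this number is of order $N^{1/4}$ (Lan, 2012).

Dahan et al. (2026) removed the dependence on $N$. With problem constants set to one, their method, Local MixVR, has error of order

$$\underbrace{\frac1{KR}}_{\text{optimization error}}+\underbrace{\frac1{\sqrt K\,R}}_{\text{local error}}+\underbrace{\frac1{\sqrt{MKR}}}_{\text{statistical error}}.$$

The local error falls below the statistical error once $R\ge M$.

There are good reasons to suspect that the middle term is an artifact. It is the size of a worker's gradient estimation error, which has mean zero, yet the proof charges for it as if it were a bias. Moreover, on quadratics with additive noise the term is absent, because averaging commutes with the local updates.

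We show that the term is real. A convex objective can turn a constant fraction of this zero-mean error into a bias shared by all workers.

**Table 1.** Rates and round complexities for $L,\sigma,D=\Theta(1)$ and $M\le\sqrt N$.

| Method | Rate | $R_{\min}$ |
|---|---|---|
| Minibatch ASGD (Lan, 2012) | $O\big(\frac1{R^2}+\frac1{\sqrt N}\big)$ | $O(N^{1/4})$ |
| Local MixVR (Dahan et al., 2026) | $O\big(\frac1{KR}+\frac1{\sqrt KR}+\frac1{\sqrt N}\big)$ | $O(M)$ |
| Local MixVR lower bound, large $K$ (**Theorem 2.2**) | $\Omega\big(\frac1{\sqrt KR}+\frac1{\sqrt N}\big)$ | $\Omega(M)$ |
| Damped Local MixVR (**Theorem 2.3**) | $O\big(\frac1{KR}+\frac1{\sqrt KR^{3/2}}+\frac1{\sqrt N}\big)$ | $O(\sqrt M)$ |

**Our Contributions:**

- **A Matching Lower Bound.** No choice of stepsize improves the rate of Local MixVR at large sample sizes. This holds even when every sample loss is convex and smooth and the noise is bounded and additive.
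- **A Noise Floor from Hidden Drift.** Started at a minimizer, the method can be driven away from it for the entire second half of the run. Tail averaging therefore does not help.
- **A Quadratic Improvement by Damping.** Penalizing drift within each round gives $R_{\min}=O(\sqrt M)$. The range in which the method beats Minibatch ASGD grows from $M\ll N^{1/4}$ to $M\ll N^{1/2}$.

**Related Work.** Local MixVR builds on $\mu^2$-SGD (Dahan and Levy, 2025), which combines anytime averaging (Cutkosky, 2019) with STORM (Cutkosky and Orabona, 2019). We know of no earlier lower bound that forces its number of rounds to grow with $M$. The bound of Woodworth et al. (2021) does not cover smooth sample losses, and the minimax results of Novoselov et al. (2026) concern interpolation.

The closest result to ours is the sharp lower bound for Local SGD of Glasgow et al. (2022), which also exhibits a bias created by zero-mean noise. Like theirs, our bound concerns a specific algorithm. Distributed SVRG, which stores and revisits convex sample losses, can use fewer rounds than either method studied here (Lee et al., 2015; Wang et al., 2017).

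Our proof uses the continuous-time view of momentum of Su et al. (2016) and the classical approximation of elastic impacts by penalties (Schatzman, 1978). Attia and Koren (2021) showed that momentum can amplify perturbations on convex objectives, and Amir et al. (2021) built objectives that read the samples from the iterate. Here the amplification must also be undone before every synchronization, since averaging would otherwise erase its effect. The damping term is related to elastic averaging (Zhang et al., 2015), FedProx (Li et al., 2020) and gradient sliding (Lan, 2016).

**Settings.** The workers minimize $f(x)=\mathbb E_z f(x;z)$ over $\mathbb R^d$ using independent samples, starting from the origin. For a mixing ratio $\alpha\in(0,1)$, let $K_{\rm loc}=\lfloor(1-\alpha)K\rfloor$ and $K_{\rm avg}=\lceil\alpha K\rceil$. A round has $H=K_{\rm loc}+1$ steps, the last of which is a synchronization step, and $T=RH$. Algorithm 1 is Local MixVR with the momentum schedule analyzed by Dahan et al. We write $y$ for their $\bar x$.

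> **Algorithm 1: Local MixVR.** Set $x_1^i=y_1^i=y_0^i=d_0^i=0$. For $t=1,\dots,T$, each worker $i$ does the following.
>
> 1. If $H\mid t$, replace $x_t^i$ and $y_t^i$ by their averages over the workers.
> 2. Draw a batch $\mathcal B$, of size $K_{\rm avg}$ if $H\mid t$ and of size one otherwise. Set $d_t^i=\nabla f(y_t^i;\mathcal B)+(1-\frac1t)\big(d_{t-1}^i-\nabla f(y_{t-1}^i;\mathcal B)\big)$.
> 3. If $H\mid t$, replace $d_t^i$ by its average over the workers.
> 4. Set $x_{t+1}^i=x_t^i-\eta t\,d_t^i$ and $y_{t+1}^i=\frac t{t+2}y_t^i+\frac2{t+2}x_{t+1}^i$.
>
> Return the common point $y_T$.

**Assumptions.** The function $f$ is convex and $L$-smooth, with a minimizer satisfying $\|x^\star\|\le D$. The noise $\xi(x;z)=\nabla f(x;z)-\nabla f(x)$ has mean zero, and

$$\mathbb E\|\xi(x;z)\|^2\le\sigma^2,\qquad \mathbb E\|\xi(x;z)-\xi(y;z)\|^2\le\sigma_L^2\|x-y\|^2.\tag{1}$$

Our lower bounds use only *additive problems*, in which $f(x;z)=f(x)-\langle z,x\rangle$ with $\mathbb Ez=0$ and $\|z\|\le\sigma$. These satisfy all the assumptions of Dahan et al., with $\sigma_L=0$.

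Let $\mathcal E(\eta)$ be the supremum of $\mathbb Ef(y_T)-f(x^\star)$ over additive problems of any finite dimension. For $\alpha=\frac12$ and $\eta\le1/(8LT)$, the proof of their main theorem gives

$$\mathcal E(\eta)\le\frac{2D^2}{\eta T^2}+4\eta\sigma^2\Big(4K_{\rm loc}+\frac{5T}M\Big).\tag{2}$$

**Notation:** $A_t=t(t+1)/2$ and $\tilde\sigma=\sigma+\sigma_LD$. The letters $c,C$ denote positive absolute constants that may change between lines.

## 2 Hidden Drift

Measure time $s$ in rounds, length in units of $\eta\sigma H^{3/2}$, and loss in units of $\eta\sigma^2H$. For large $H$, worker $i$ then moves like a particle in the rescaled objective $V$:

$$\ddot y^i+\underbrace{\frac3s\,\dot y^i}_{\text{friction}}=-2\nabla V(y^i)+\underbrace{\frac2s\,S^i(s)}_{\text{accumulated noise}}.\tag{3}$$

In round $r$, friction removes a fraction of order $1/r$ of the kinetic energy. The worker's own noise exerts a force of order $1/r$. Left alone, this force moves the worker by about $1/r$ and supplies energy of order $1/r^2$. If the worker could travel a *constant* distance along the force, it would gain enough energy to offset the friction.

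The objective must arrange this without knowing the direction of the force, and its gradient can only pull workers toward one another. We use a penalty for leaving a convex set, whose boundary acts as a system of reflecting walls. The construction has three components.

**I. Sparse Noise.** Every sample pushes a new coordinate. Synchronization divides its effect by $M$, and a weak $\ell_1$-type penalty keeps it small afterwards. When $M\gg R$, a worker's largest noise coordinates are therefore those pushed in the current round.

**II. Three Reflections.** The first wall acts on these coordinates and sends them through zero at a constant speed. The second reverses them, so that they travel a constant distance along the force. The third stops them and transfers their energy to a direction shared by all workers, where averaging cannot remove it.

**III. A Clock.** The shared motion passes through a sequence of orthogonal directions, which ensures that each wall is touched only at its scheduled time. Each reflection also pushes all workers slightly up a common slope.

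We now state the guarantees. The proofs are in the appendix.

**Lemma 2.1 (Noise Floor).** *There are absolute constants $c,C_0>0$ such that, whenever $M\ge C_0R$, there exist $k_0\ge1$ and $H_0\ge2$, depending only on $M$ and $R$, with the following property. For all $H\ge H_0$ and $\eta,\sigma>0$, there is an additive problem with smoothness $k_0/(\eta H^2)$ and $x^\star=0$ on which, with probability at least $\frac12$,*

$$f(y)-f(x^\star)\ge c\,\eta\sigma^2H\qquad\text{for every }y\in\operatorname{conv}\{y_t^i:\ i\in[M],\ T/2\le t\le T\}.$$

*Remark.* In the limiting motion, the disagreement between the iterates $x^i$ is $O(1)$ at the end of each round, as it would be for the zero objective. In the middle of a late round $r$, it is $\Omega(r)$. Measuring disagreement only at synchronization therefore misses most of it.

**Theorem 2.2.** *For all $M,R\ge1$ and $L,\sigma,D>0$, Algorithm 1 satisfies the following.*

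*(i) There are $k_0,H_0$, depending only on $M$ and $R$, such that for $H\ge H_0$ and $\eta\ge k_0/(LH^2)$,*

$$\mathcal E(\eta)\ge c\Big(\frac{D^2}{\eta T^2}+\eta\sigma^2H+\frac{\eta\sigma^2T}M\Big).$$

*(ii) For every $\alpha\in(0,1)$ and all sufficiently large $K$,*

$$\inf_{\eta>0}\mathcal E(\eta)\ge c\Big(\frac{\sigma D}{\sqrt K\,R}+\frac{\sigma D}{\sqrt{MKR}}\Big).$$

*When $M\ge C_0R$, the bound in (ii) also holds for any rule that outputs a point of the convex hull in Lemma 2.1.*

*Remark.* Part (i) matches (2) term by term. Part (ii) matches the tuned rate, whose remaining term $LD^2/(KR)$ is of lower order in $K$. In particular, error $O(\sigma D/\sqrt N)$ at large sample sizes requires $R=\Omega(M)$.

**Damped Local MixVR.** The example works because a worker pays nothing for an excursion that ends before synchronization. To charge for it, replace the update of $x$ in round $r$ by

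$$x_{t+1}^i=x_t^i-\eta t\,d_t^i-\frac1H\big(x_t^i-m_r\big).\tag{4}$$

Here $m_1=0$, and $m_{r+1}$ is the mean of $x_t^i$ over all workers and all steps of round $r$. This adds one vector to an existing all-reduce and uses no additional gradients.

**Theorem 2.3.** *Let $f$ be convex and $L$-smooth with $\|x^\star\|\le D$, and suppose that (1) holds. Let $\alpha=\frac12$ and $K\ge2$. Then Algorithm 1 with update (4) and*

$$\eta=c\min\Big\{\frac1{LT},\ \frac{D}{\tilde\sigma\sqrt{T(H^2+T^2/M)}}\Big\}$$

*satisfies*

$$\mathbb Ef(y_T)-f(x^\star)\le O\Big(\frac{LD^2}{KR}+\frac{\tilde\sigma D}{\sqrt K\,R^{3/2}}+\frac{\tilde\sigma D}{\sqrt{MKR}}\Big).$$

*Remark.* The middle term is now dominated as soon as $R\ge\sqrt M$. By Theorem 2.2, no analysis of the undamped method can give this improvement.

## 3 Conclusions and Future Work

Local MixVR needs $\Theta(M)$ rounds at large sample sizes, and damping the drift within rounds reduces this to $O(\sqrt M)$. The lower bound is a worst-case statement. The instance depends on the stepsize, its dimension grows with $N$, its constants are far from practical, and the threshold $H_0$ is not explicit. It remains open whether the same effect occurs in fixed dimension, and whether $\sqrt M$ is sharp for the damped method.

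## A Implications of Additive Noise

On an additive problem, let $S_t^i=t(\nabla f(y_t^i)-d_t^i)$, and let $z_t^i$ be the mean of the batch drawn at step $t$. Algorithm 1 becomes

$$S_t^i=S_{t-1}^i+z_t^i,\qquad x_{t+1}^i=x_t^i-\eta t\nabla f(y_t^i)+\eta S_t^i,\qquad A_{t+1}y_{t+1}^i=A_ty_t^i+(t+1)x_{t+1}^i,\tag{5}$$

where $x_t^i,y_t^i,S_t^i$ are averaged over the workers whenever $H\mid t$.

**Lemma A.1.** *If $H\ge2$ and $\lambda=\min\{L,1/(30\eta T^2)\}$, then $\mathcal E(\eta)\ge\lambda B^2/1800$, where $B^2=D^2+\eta^2\sigma^2T^3/M$.*

*Proof.* Take $f(x)=\frac\lambda2(x-D)^2$ on $\mathbb R$, with $z$ uniform on $\{\pm\sigma\}$. By linearity, the worker averages $x_t,y_t$ satisfy (5). The averaged noise terms are independent and have variance at most $\sigma^2/M$, with equality at local steps.

Let $x_t^0,y_t^0$ solve the same recursion with $\lambda=0$, and let $|\cdot|_2$ denote root mean square. Since $x_t^0=\eta\sum_{\tau<t}(t-\tau)z_\tau$, we have $|x_t^0-D|_2\le B$. For $\tau\le T/2$, the coefficient of $z_\tau$ in $y_T^0$ is at least $\eta(\frac{2T+1}3-\tau)\ge\eta T/6$. At least $T/6$ of these steps are local, so $|y_T^0-D|_2\ge B/15$.

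Let $m=\max_{t\le T}|x_t-D|_2$. Then $|x_t-x_t^0|_2\le\eta\lambda T^2m/2\le m/60$. Hence $m\le2B$, and

$$|y_t-y_t^0|_2\le B/30\qquad\text{for all }t\le T.\tag{6}$$

Thus $|y_T-D|_2\ge B/30$, which gives the claim. ∎

## B Auxiliary Limits

Fix $M$ and $R$. Give $\Omega=[M]\times(0,\infty)$ the product of counting and Lebesgue measure, and call its points *sites*. We work in the Hilbert space

$$\mathcal H=\mathbb R\times\mathbb R^{3R+1}\times L^2(\Omega),$$

whose points are written $(b,q,w)$. A function on $\mathcal H$ is *symmetric* if it is invariant under measure-preserving rearrangements of the sites and under sign changes of $w$ on measurable sets.

For $s\in[r-1,r)$, define a force acting only on $w$:

$$S^i(s)=\tfrac1M\mathbf 1_{[M]\times(0,r-1]}+\mathbf 1_{\{i\}\times(r-1,s]}.$$

The *flow* of a function $V$ with Lipschitz gradient is the solution on $[0,R]$ of

$$\dot x^i=S^i-s\nabla V(y^i),\qquad\frac d{ds}(s^2y^i)=2sx^i,\qquad x^i(0)=y^i(0)=0,\tag{7}$$

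with $x^i,y^i$ averaged over the workers at integer times. Since $y^i$ is a weighted average of past values of $x$, Picard iteration gives existence and uniqueness, including at $s=0$. We have $x^i=y^i+\frac s2\dot y^i$, so (7) implies (3), and velocities are averaged along with positions.

**Lemma B.1 (Discretization).** *Let $V$ be convex, symmetric and $k_0$-smooth, and let $\rho=\eta\sigma H^{3/2}$. There is an additive problem on a finite-dimensional subspace of $\mathcal H$, with $f(x)=\eta\sigma^2H\,V(x/\rho)$, such that with probability at least $\frac12$,*

$$\max_{i,\ t\le T}\|y_t^i/\rho-y^i(t/H)\|\le\varepsilon_H.$$

*Here $\varepsilon_H$ depends only on $V,M,R,H$ and tends to zero as $H\to\infty$.*

*Proof.* Consider the cells $I_{i,t}=\{i\}\times(\frac{t-1}H,\frac tH]$ for $i\in[M]$ and $t\le N^2$. Restrict $w$ to be constant on each cell and zero elsewhere. This subspace is the set of points fixed by rearrangements within cells and sign changes outside them. By symmetry, $\nabla V$ maps it into itself.

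Let $z=\pm\sigma\sqrt H\,\mathbf 1_I$, with a uniform sign and a uniform cell $I$. Then $\|z\|=\sigma$. With probability at least $\frac12$, all $N$ samples use distinct cells. On this event, a signed permutation of the cells makes the sample of worker $i$ at each local step $t$ equal to $+\sigma\sqrt H\,\mathbf 1_{I_{i,t}}$. This permutation preserves $f$, $b$ and $q$, and commutes with the algorithm. The bound in the lemma is understood after this relabeling.

Put $X=x/\rho$, $Y=y/\rho$ and $\hat S=S/(\sigma\sqrt H)$ for the discrete iterates. By (5),

$$X_{t+1}^i=X_t^i+\frac1H\Big(\hat S_t^i-\frac tH\nabla V(Y_t^i)\Big).$$

Only synchronization steps make $\hat S_t^i$ differ from $S^i(t/H)$, and each contributes at most $2/\sqrt H$ in norm. The total difference is at most $2R/\sqrt H$.

Let $e_t$ be the maximum of $\|X_\tau^i-x^i(\tau/H)\|$ over $i$ and $\tau\le t$, both before and after averaging. Between integer times, the flow is Lipschitz and $S^i$ is $\frac12$-Hölder. Also $\|x^i(s)\|=O(s)$. The weighted average that defines $Y_t^i$ is a Riemann sum for the one that defines $y^i(t/H)$, so

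$$\|Y_t^i-y^i(t/H)\|\le e_t+O(1/H).$$

Averaging does not increase the maximal error. Hence $e_1=O(1/H)$ and

$$e_{t+1}\le(1+Rk_0/H)\,e_t+O(H^{-3/2}),$$

with constants depending only on $V,M,R$. After $RH$ steps, $e_T=O(H^{-1/2})$. ∎

**Lemma B.2 (Reflecting Walls).** *Let $U$ have Lipschitz gradient, and let $\mathcal P=\bigcap_j\{h_j\le0\}$ for finitely many convex Lipschitz functions $h_j$. Suppose that a motion $(y^i)$ follows the flow of $U$, except that at distinct non-integer times $s_j$ its velocity is reflected in the hyperplane orthogonal to a vector $n_j^i$. Assume, for all $i$ and $j$:*

1. *$h_j(y^i(s_j))=0$, and $h_j(y^i(s))<0$ for $s\ne s_j$, both before and after averaging.*
2. *All subgradients of $h_j$ at $y$ converge in norm to $n_j^i$ as $y\to y^i(s_j)$.*
3. *$\langle n_j^i,\dot y^i(s_j^-)\rangle>0$.*

*Then the positions in the flow of $U+\frac k2\operatorname{dist}^2(\cdot,\mathcal P)$ converge uniformly to this motion as $k\to\infty$.*

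*Proof.* Away from the times $s_j$, the motion stays a positive distance inside $\mathcal P$, and convergence of positions and velocities propagates by continuous dependence. It suffices to pass one collision of one worker. Write $h,n$ for its wall and normal.

By conditions 1–3, the penalized trajectory first reaches the wall at a time $s^k$ and a point $p^k$, and the time, point and incoming velocity converge to those of the given motion. Set $\chi(\theta)=\sqrt k\,\big(y(s^k+\theta/\sqrt k)-p^k\big)$. By (3),

$$\chi''=-2(\chi-\Pi_k\chi)+O(k^{-1/2})(1+\|\chi\|+\|\chi'\|),$$

where $\Pi_k$ is the projection onto $\sqrt k(\mathcal P-p^k)$.

Condition 2 gives $\sqrt k\,h(p^k+\chi/\sqrt k)\to\langle n,\chi\rangle$ uniformly on bounded sets, and the other walls are inactive there. The rescaled sets therefore converge to the half-space $\{\langle n,\chi\rangle\le0\}$ in Hausdorff distance on every ball centered at zero. All these sets are convex and contain zero, so their projections converge uniformly on bounded sets.

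By Grönwall's inequality, $\chi$ converges in $C^1[0,3]$ to the solution for the half-space. Its tangential velocity is constant. Its normal component performs half an oscillation, in time $\pi/\sqrt2<3$, and leaves with the opposite velocity. Thus at $\theta=3$ the trajectory is inside $\mathcal P$, with velocity converging to the reflected one. By condition 2, $h$ then keeps decreasing for a time independent of $k$, so there is no second contact. ∎

For $\mu>0$, define the symmetric norm

$$\|w\|_{(\mu)}=\sup\Big\{\int gw:\ |g|\le1,\ \int|g|\le\mu\Big\}.$$

It is at most $\min\{\mu\|w\|_\infty,\sqrt\mu\,\|w\|\}$.

**Lemma B.3.** *Let $\lambda>0$ and $|E|=\mu$. Suppose that $|w|>\lambda$ on $E$ and $|w|<\lambda$ almost everywhere outside $E$. Then all subgradients of $\|\cdot\|_{(\mu)}$ at $w'$ converge in $L^2$ to $g^\star=\operatorname{sign}(w)\mathbf 1_E$ as $w'\to w$.*

*Proof.* Every feasible $g$ satisfies $\int_E|g^\star-g|\ge\int_{E^c}|g|$. Therefore

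$$\int(g^\star-g)w\ \ge\ \int_E|g^\star-g|\,|w|-\int_{E^c}|g|\,|w|\ \ge\ \int|g^\star-g|\,\big||w|-\lambda\big|.$$

A subgradient $g$ at $w'$ is a maximizer for $w'$, so the left side is at most $2\sqrt\mu\,\|w-w'\|$. The measure of $\{||w|-\lambda|<\varepsilon\}$ tends to zero with $\varepsilon$. Hence $g\to g^\star$ in $L^1$, and also in $L^2$ because $|g-g^\star|\le2$. ∎

## C The Hard Objective

**Lemma C.1.** *If $M\ge C_0R$, there is a convex symmetric function $V\ge0$ with Lipschitz gradient and $V(0)=0$, and a half-space defined by one coordinate of $(b,q)$, with the following properties. On the half-space, $V\ge c$. For $s\in[R/2,R]$, the flow of $V$ stays in the half-space, at a positive distance from its boundary.*

*Proof.* Fix $\ell=10^{-5}$ and $r_0=\ell^{-2}$. Let $\phi$ be the convex function with $\phi(0)=0$ and $\phi'(v)=\min\{v_+,1\}$. For $\delta\in(0,1]$, define

$$\psi(v)=\frac\delta{8R}\,\phi\Big(\frac{|v|}\delta\Big)+\frac{(|v|-2\ell)_+^2}{\ell^2},\qquad g(w)=\sqrt{1+\|(|w|-2\ell)_+\|^2}-1,$$

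$$U_0(b,q,w)=\int_\Omega\psi(w)+\phi\big(g(w)-q_1\big).$$

The function $U_0$ is convex, symmetric and nonnegative. It has Lipschitz gradient and vanishes at zero.

In every motion below, exchanging two worker labels in $\Omega$ exchanges their trajectories. All workers therefore share $(b,q)$, which averaging leaves unchanged, and it suffices to follow one worker $i$.

At time $s$ in round $r$, a site $(i',\tau)$ is *old* if $\tau\le r-1$, and *fresh* if $i'=i$ and $r-1<\tau\le s$. All other sites rest at zero. Under $U_0$, the value $w$ at a single site satisfies

$$\ddot w+\frac3s\dot w=\frac{2S}s-2\psi'(w)-2\zeta,\qquad|\zeta|\le(|w|-2\ell)_+.\tag{8}$$

Here $S=1$ at fresh sites and $S=1/M$ at old sites, and $\zeta$ comes from the second term of $U_0$.

**Step 1: fresh sites without reflections.** For a site that became fresh at time $\tau$, put $x=w+\frac s2\dot w$ and $G^2=x^2+s^2\psi(w)$. Convexity gives $\psi(w)\le w\psi'(w)$, and $s|\zeta|\le\ell G$. Hence

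$$\frac12\frac d{ds}G^2=x(1-s\zeta)+s\big(\psi(w)-w\psi'(w)\big)\le G(1+\ell G).$$

It follows that $G\le2(s-\tau)$ until the round ends. Thus $\psi(w)\le4$ and $|x|,|w|\le2(s-\tau)$, which gives

$$|w|\le\min\{4\ell,2s\},\qquad|\dot w|\le8.\tag{9}$$

**Step 2: starting the clock.** Consider a fresh site with $\tau\le\frac14$, and suppose that $|w|\le2\ell+\ell^2/8$ until time $\frac12$. Then $|\psi'|+|\zeta|\le\frac12$ and $\dot x\ge\frac12$, so

$$w(\tfrac12)\ge4\int_{1/4}^{1/2}s\big(s-\tfrac14\big)\,ds\ge\tfrac1{32},$$

a contradiction. By (9), each such site therefore has $|w|\ge2\ell+\ell^2/16$ for a time of at least $\ell^2/128$. Consequently $\int_0^{1/2}g(w)\,ds\ge c\ell^6$. Also $g(w)\le1$ on this interval, and $g(w)=0$ for $s\le\ell$.

The quantity $p=s^3\dot q_1$ satisfies $\dot p=2s^3\phi'(g(w)-q_1)\ge0$ and vanishes until time $\ell$. Hence $0\le q_1\le p(\frac12)/(2\ell^2)$ on $[0,\frac12]$, and

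$$p(\tfrac12)\ge2\ell^3\int_\ell^{1/2}\big(g(w)-q_1\big)\,ds\ge c\ell^9-\ell\,p(\tfrac12).$$

Thus $p(\frac12)\ge p_0$ for an absolute constant $p_0>0$. Since $0\le\dot p\le1$ on $[0,\frac12]$, we obtain

$$\dot q_1(s)\ge p_0/s^3,\qquad q_1(s)\ge p_0^2/2\qquad\text{for }s\ge\tfrac12.\tag{10}$$

This settles the case $R<100r_0$. Take $\delta=1$, so that the smoothness of $U_0$ and the time horizon are bounded by absolute constants. By Grönwall's inequality, passing to $V=U_0+c\,\phi(q_1)$ with a small absolute $c$ moves the flow by at most $p_0^2/8$. The half-space $\{q_1\ge p_0^2/4\}$ has the required properties.

From now on, let $R\ge100r_0$ and $\delta\le1/M$. Define the absolute constants

$$\mu=\min\Big\{\frac1{50},\frac{20p_0^2}{\ell r_0^6}\Big\},\qquad u^2=\frac{\mu\ell}{20},\qquad\epsilon=\frac u{100},$$

and let $U=U_0+\frac\epsilon R\phi(b)$. We follow the flow of $U$ for $r_0$ rounds. During this time $b=0$, and (10) gives $\dot q_1(r_0)\ge u$. In later rounds we prescribe jumps of the velocity. Step 7 realizes these jumps as reflections.

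**Step 3: old sites stay small.** A fresh site ends its round with $|w|,|\dot w|\le8$, by (9) or by (12) below. It therefore becomes old, at a time $r\ge1$, with $|w|,|\dot w|\le8/M$. Old sites receive no jumps. While $|w|\le2\ell$, we have $\zeta=0$, so they evolve identically on all workers.

The energy $Q=\frac14\dot w^2+\psi(w)$ satisfies $Q(r)\le17/(RM)$ and $\dot Q\le\dot w/(Ms)$. Let $W$ be the running maximum of $|w|$ since time $r$. Integration by parts gives $Q\le17/(RM)+2W/M$. Since $\psi(w)\ge(|w|-\delta)/(8R)$,

$$W\le\frac{137}M+\frac{16R}MW.$$

For a sufficiently large absolute $C_0$, every old site therefore satisfies

$$|w|\le\frac{300}M<\frac{\ell}{25R},\qquad|\dot w|\le\ell\tag{11}$$

at all times. In particular, it never leaves $[-2\ell,2\ell]$.

**Step 4: the three jumps.** Fix a round $r>r_0$, and let $\theta=s-(r-1)$. While $|w|\le2\ell$, a fresh site satisfies

$$\ddot w+\frac3s\dot w=F,\qquad\frac1r\le F\le\frac3r.$$

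Before any jump, a site that became fresh at $\theta'$ thus has $w\ge(\theta-\theta')^2/(4r)$.

Consider the values at $\theta=0.1$. If $\psi'$ were replaced by the constant $1/(8R)$, they would be continuous and strictly decreasing in $\theta'$. The actual force differs from this one for a time of at most $2\sqrt{R\delta}$. We can therefore fix $\delta$ so small that, in each of these finitely many rounds, the infimum over $\theta'\le\mu$ exceeds the supremum over $\theta'\ge2\mu$. This infimum is at least $0.08^2/(4R)$, so it also exceeds the bound (11).

Choose a level $\lambda$ in the gap such that $\{|w|=\lambda\}$ is null, and let $E=\{|w|>\lambda\}$. Then $E$ consists of fresh sites, and its measure $\mu_r$ lies in $[\mu,2\mu]$.

At $\theta=0.1,\ 0.2,\ 0.7$, add $\kappa\mathbf 1_E$ to $\dot w$, with $\kappa=-\ell,\ 2\ell,\ -\ell$ respectively. Let $\omega(\theta)$ equal $-\ell$ on $(0.1,0.2)$, $\ell$ on $(0.2,0.7)$, and zero otherwise. As long as $|w|,|\dot w|\le2\ell$, we have $|\ddot w|\le4/r$ between jumps. Hence, at all fresh sites,

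$$|\dot w-\omega\mathbf 1_E|\le\frac4r,\qquad\Big|w-\mathbf 1_E\int_0^\theta\omega\Big|\le\frac4r.\tag{12}$$

Since $4/r\le4\ell^2$, the bounds $|w|,|\dot w|\le2\ell$ persist throughout the round. In particular $g(w)=0$, so the second term of $U_0$ is inactive.

On $E$, the value of $w$ is positive at the first jump. It is within $4\ell^2$ of $-0.1\ell$ at the second, and within $4\ell^2$ of $0.4\ell$ at the third. Lemma B.3 therefore applies to $E$ at all three jumps, with level $\ell/20$ at the last two. In each case, $\kappa$ and $w$ have opposite signs on $E$.

**Step 5: climbing the slope.** List all jump times as $s_1<s_2<\cdots$. At each of them, also add $2\epsilon/R$ to $\dot b$. This increases $s^3\dot b$ by $2\epsilon s_j^3/R$. The next jump, or the end of the run, comes within time $\frac12$, during which the slope removes at most $1.1\epsilon s_j^3/R$. Hence

$$\frac{0.9\epsilon}R\sum_{s_j\le s}\Big(\frac{s_j}s\Big)^3\le\dot b(s)\le6\epsilon.$$

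For $s\ge R/4$, at least $s$ jumps lie in $[s/2,s]$, so $\dot b\ge\epsilon/40$. Thus

$$b(s)\ge\epsilon R/160\qquad\text{for }s\ge R/2.\tag{13}$$

Each jump increases $\dot b^2$ by at most $24\epsilon^2/R$.

**Step 6: the clock keeps its speed.** Just before $s_j$, the only moving coordinate of $q$ is $q_j$, with speed $a_j^-$. At $s_j$, we stop it and give $q_{j+1}$ the speed $a_j^+>0$ that preserves $\|\dot y^i\|$. Let $a(s)$ be the speed of the moving coordinate. We claim that $a^2\ge u^2$ at the start of every round $r>r_0$ and that $a^2\ge u^2/2$ throughout it. In particular, $a_j^+$ is well defined.

The first claim holds at time $r_0$. Assume that it holds at time $r-1$. Let $\bar v$ and $\bar F$ be the means of $\dot w$ and $F$ over $E$, where $F=0$ until a site becomes fresh. Put $J=a^2+\mu_r\bar v^2$.

A jump changes $\|\dot w\|^2$ by exactly the change in $\mu_r\bar v^2$. By Step 5, it therefore decreases $J$ by at most $24\epsilon^2/r$. Between jumps,

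$$\frac d{ds}(s^6J)=2\mu_rs^6\,\bar v\bar F.$$

Using $|\bar v|\le2\ell$ and $0\le\bar F\le3/r$, we obtain, throughout the round,

$$a^2\ge\Big(1-\frac6r\Big)u^2-\frac{24\mu\ell+72\epsilon^2}r-8\mu\ell^2\ge\frac{u^2}2.$$

At the end of the round we use the direction of the excursion. By (12),

$$\int_{r-1}^r\Big(\frac sr\Big)^6\bar v\bar F\,ds\ge\Big(1-\frac6r\Big)\frac{0.5\ell}r-\frac{0.3\ell}r-\frac{12}{r^2}\ge\frac{0.19\ell}r.$$

Also $|\bar v|\le4/r$ just before averaging. Since $\mu_r\ell\ge20u^2$,

$$a(r)^2\ge\Big(1-\frac6r\Big)u^2+\frac{0.38\mu_r\ell}r-\frac{16\mu_r}{r^2}-\frac{72\epsilon^2}r\ge u^2.$$

This completes the induction.

**Step 7: building the walls.** For a jump $s_j$ in round $r$, with coefficient $\kappa_j$, define

$$h_j(b,q,w)=a_j^-\big(q_j-q_j(s_j)\big)-a_j^+q_{j+1}-\frac{2\epsilon}R\big(b-b(s_j)\big)+|\kappa_j|\Big(\|w\|_{(\mu_r)}-\|w(s_j)\|_{(\mu_r)}\Big).$$

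This function is convex, Lipschitz and symmetric. It is the same for all workers and vanishes at the jump point.

Let $v^-$ and $v^+$ be the velocities before and after the jump. By Step 4 and Lemma B.3, condition 2 of Lemma B.2 holds with $n=v^--v^+$. Since $\|v^-\|=\|v^+\|$, we have $\langle n,v^-\rangle=\frac12\|n\|^2>0$. Thus the jump is the reflection in $n^\perp$, and condition 3 holds.

For condition 1, let $\Delta=\min\{|s-s_j|,0.1\}$. We bound the parts of $h_j(y^i(s))$ separately.

- The coordinates of $q$ are nondecreasing. Before $s_j$ we have $q_{j+1}=0$, and after $s_j$ the coordinate $q_j$ is constant. Each moves at speed at least $u/\sqrt2$ during its interval of length $0.1$ adjacent to $s_j$. The first two terms therefore sum to at most $-u^2\Delta/2$.
- Since $|\dot b|\le6\epsilon$ and $|s-s_j|\le R$, the third term is at most $120\epsilon^2\Delta$.
- By (9), (11) and (12), $\|w\|_\infty\le4\ell$ at all times. Within distance $0.1$ of $s_j$ there is no averaging, and $\|\dot w\|_\infty\le2\ell$. Hence $\|w(s)-w(s_j)\|_\infty\le80\ell\Delta$, and the last term is at most $320\mu\ell^2\Delta$.

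Together these give

$$h_j(y^i(s))\le(-0.5+0.012+0.064)\,u^2\Delta<0\qquad\text{for }s\ne s_j.$$

In particular, the origin lies in $\mathcal P=\bigcap_j\{h_j\le0\}$.

Take $V=U+\frac k2\operatorname{dist}^2(\cdot,\mathcal P)$ with $k$ large. By Lemma B.2 and (13), its flow satisfies $b\ge\epsilon R/200$ on $[R/2,R]$. On the half-space $\{b\ge\epsilon R/320\}$, convexity of $\phi$ gives

$$V\ge\frac\epsilon R\,\phi\Big(\frac{\epsilon R}{320}\Big)\ge\epsilon\,\phi\Big(\frac\epsilon{320}\Big),$$

which is a positive absolute constant. ∎

## D Loss Bounds

*Proof of Lemma 2.1.* Let $V$ be given by Lemma C.1, and let $k_0\ge1$ bound its smoothness. The problem in Lemma B.1 is $k_0/(\eta H^2)$-smooth and is minimized at zero. Choose $H_0$ so that, for $H\ge H_0$, $\varepsilon_H$ is smaller than the distance of the flow from the boundary of the half-space. With probability at least $\frac12$, all points $y_t^i/\rho$ with $T/2\le t\le T$ then lie in the half-space, which is unaffected by the relabeling of cells. So does their convex hull, and $f\ge c\eta\sigma^2H$ at the corresponding points. ∎

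*Proof of Theorem 2.2.* If $M\ge C_0R$, take $k_0,H_0$ from Lemma 2.1. Otherwise take $k_0=1$ and $H_0=2$.

(i) The condition on $\eta$ gives $\lambda=1/(30\eta T^2)$ in Lemma A.1, which yields the first and third terms. If $M<C_0R$, the second term is at most $C_0$ times the third. If $M\ge C_0R$, it follows from Lemma 2.1, whose instance is $L$-smooth. The larger of two lower bounds is at least half their sum.

(ii) For $\eta\ge k_0/(LH^2)$, part (i), the AM–GM inequality and $H\le K$ give

$$\mathcal E(\eta)\ge c\,\frac{\sigma D}T\sqrt{H+\frac TM}\ge c\Big(\frac{\sigma D}{\sqrt K\,R}+\frac{\sigma D}{\sqrt{MKR}}\Big).$$

For smaller $\eta$, Lemma A.1 gives $\mathcal E(\eta)\ge cLD^2/(k_0R^2)$. This is independent of $K$, so it exceeds the claimed bound when $K$ is large.

For the last assertion, use the quadratic of Lemma A.1 without noise. By (6), all its iterates satisfy $|y_t|\le D/30$, so every point of their convex hull has excess loss at least $c\lambda D^2$. Combining this with Lemma 2.1 as above gives $c\sigma D/(\sqrt KR)$, which dominates the statistical term when $M\ge C_0R$. ∎

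## E Damped Local MixVR Analysis

*Proof of Theorem 2.3.* We drop worker indices and let $\mathbb E$ also average over the workers. Let $\Delta_t=\mathbb Ef(y_t)-f(x^\star)$, and define

$$Q=\max_{0\le n\le T}\Big\{\mathbb E\|x_{n+1}-x^\star\|^2+2\eta A_n\Delta_n\Big\},\qquad\nu^2=\sigma^2+\sigma_L^2Q,\qquad\Gamma=H^2+\frac{T^2}M,$$

where $x_{n+1}$ is taken before any averaging. Smoothness and (1) make $Q$ finite. By Jensen's inequality, every $x_t$ and $y_t$ is within mean-square distance $Q$ of $x^\star$.

**Step 1: the stochastic error.** We use the decomposition of Dahan et al. Apart from averaging, the error $e_t=t(d_t-\nabla f(y_t))$ changes at step $t$ by the martingale difference

$$\xi(y_t;\mathcal B)+(t-1)\big(\xi(y_t;\mathcal B)-\xi(y_{t-1};\mathcal B)\big).$$

At a local step, $y_t-y_{t-1}=\frac2{t+1}(x_t-y_{t-1})$, so this increment has second moment at most $C\nu^2$.

At a synchronization step, both $y_t$ and $y_{t-1}$ are averages that put weight at least $1-2H/t$ on the previous synchronized point. Hence $t^2\,\mathbb E\|y_t-y_{t-1}\|^2\le64H^2Q$. Since $K_{\rm avg}\ge H/2$, the increment has second moment at most $CH\nu^2$.

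Write $e_t=Z_t+W_t$, where $Z_t$ is the common error at the last synchronization at or before $t$, or zero if there has been none. Increments from different steps or workers are orthogonal, so

$$\mathbb E\|Z_t\|^2\le CT\nu^2/M,\qquad\mathbb E\|W_t\|^2\le CH\nu^2.\tag{14}$$

Moreover, $W_t$ has mean zero given the history at the start of its round.

**Step 2: one update.** Expand (4) around $(1-\frac1H)x_t+\frac1Hm_r$. Young's inequality and $H\ge2$ give

$$\begin{aligned}\|x_{t+1}-x^\star\|^2\le{}&\|x_t-x^\star\|^2+\frac{\|m_r-x^\star\|^2-\|x_t-x^\star\|^2}H-\frac{\|x_t-m_r\|^2}{4H}\\&-2\eta t\langle d_t,x_t-x^\star\rangle+3\eta^2t^2\|d_t\|^2.\end{aligned}\tag{15}$$

The center $m_r$ is known at the start of the round. Therefore

$$-2\eta\,\mathbb E\langle W_t,x_t-x^\star\rangle=-2\eta\,\mathbb E\langle W_t,x_t-m_r\rangle\le\frac{\mathbb E\|x_t-m_r\|^2}{4H}+4\eta^2H\,\mathbb E\|W_t\|^2.$$

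The negative term in (15) cancels the first term on the right. For the shared error and the squared step, we have

$$-2\eta\,\mathbb E\langle Z_t,x_t-x^\star\rangle\le\frac Q{4T}+4\eta^2T\,\mathbb E\|Z_t\|^2,\qquad3\eta^2t^2\,\mathbb E\|d_t\|^2\le12\eta LQ+6\eta^2\,\mathbb E\|e_t\|^2.$$

The last bound uses $\|\nabla f(y)\|^2\le2L(f(y)-f(x^\star))$.

**Step 3: summation.** Convexity, with Jensen's inequality at synchronization steps, gives the anytime inequality

$$A_t\Delta_t-A_{t-1}\Delta_{t-1}\le t\,\mathbb E\langle\nabla f(y_t),x_t-x^\star\rangle.$$

Sum (15) over $t\le n$. By the definition of $m_{r+1}$, its second term contributes at most $\mathbb E\|m_r-x^\star\|^2-\mathbb E\|m_{r+1}-x^\star\|^2$ over a complete round. It contributes at most $\mathbb E\|m_r-x^\star\|^2$ over a final incomplete round. Its total is therefore at most $D^2$.

Averaging can only decrease $\mathbb E\|x_t-x^\star\|^2$. Using (14) and maximizing over $n$, we obtain

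$$Q\le2D^2+\Big(\frac14+12\eta LT\Big)Q+C\eta^2T\Gamma\big(\sigma^2+\sigma_L^2Q\big).$$

For a small enough constant $c$ in the stepsize, $12\eta LT\le\frac14$ and $C\eta^2T\Gamma\le D^2/(4\tilde\sigma^2)$. Hence $Q\le9D^2$, and

$$\Delta_T\le\frac{9D^2}{\eta T^2}\le C\Big(\frac{LD^2}T+\frac{\tilde\sigma DH}{T^{3/2}}+\frac{\tilde\sigma D}{\sqrt{MT}}\Big).$$

Substituting $T=RH$ and $H\ge K/2$ proves the theorem. ∎
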